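# A Short Memory Tells Few Secrets: Leakage Limits for Finite-State Senders Audited Against an I.I.D. Reference

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that holds the same secret for many rounds can disclose almost all of it without changing the law of its transcript. We ask how much of this ability survives when the agent carries only $W$ memory states between rounds, has no clock, and is audited against an i.i.d. reference whose least likely message has probability $1/m$. We prove that if the Rényi divergence of some order $\alpha>1$ between the deployed and reference transcripts grows sublinearly, then total leakage is at most $(W-1)\log_2 m+10W\alpha/(\alpha-1)$ bits. The bound depends on neither the number of rounds nor the size of the secret, and it covers a receiver that shares a fixed key. For a uniform reference and $W\ge2$, it is tight up to an absolute constant in $W$, $m$ and $\alpha$ together. If the law is preserved exactly, a simple counter comes within $10W$ bits of the optimum for a uniform reference. The condition $\alpha>1$ is necessary, since two states suffice for unbounded leakage within any positive Kullback–Leibler tolerance. A long audit is necessary too. With uniform binary messages, a sender can leak $\Omega(W^2)$ bits in $O(W^2\log W)$ rounds while the order-2 divergence over those rounds vanishes, and this is optimal up to a logarithmic factor.

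## 1. Introduction

A private record often outlives the task for which it was opened. Consider a local assistant that can read a user's medical file and that sends a routine message to a cloud service every few minutes. The file stays the same from one message to the next. A compromised assistant can therefore release it slowly, with each message carrying a new fragment and looking exactly like an authorised one. To do this, however, the assistant has to keep track of what it has already sent.

Pandey, Duttagupta, Zou and Bhati [1] study an auditor that knows the exact law of the messages but cannot pair them with the private state. They show that this knowledge leaves leakage undetermined outside degenerate cases, and they extend their interval of compatible values to transcripts. For a persistent secret, the upper end of that interval approaches the whole entropy of the secret. They also observe that their own senders are soon caught if they encode a persistent attribute in every round, while encoding it once goes unnoticed. The second strategy differs from the first by one bit of memory. *How much can a sender with limited memory leak about a persistent secret while passing an audit of its transcript law?*

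We answer this question for an i.i.d. reference. The sender may read the entire secret in every round and use unlimited computation and fresh randomness. Only the state that it carries between rounds is restricted, to $W$ values. Neither restriction bounds leakage by itself. The audit alone permits the whole secret to leave. The memory limit alone permits a sender to encode the secret in its message frequencies, and the standard parameter-counting bound is of order $W^2\log T$ after $T\ge W$ rounds on a fixed alphabet. We show that the two restrictions together give a bound that is linear in $W$ and independent of $T$.

The answer depends on how the audit measures agreement, as Table 1 shows.

**Table 1.** Largest leakage of a $W$-state sender, $W\ge2$, over all secret distributions, for uniform binary messages and a fixed tolerance $\delta>0$.

| What the audit establishes | Leakage in bits |
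|---|---|
| Exact law at every horizon | Between $W-1$ and $11W$ |
| Rényi divergence of order $\alpha>1$ at most $\delta$ at every horizon | $\Theta\big(W\alpha/(\alpha-1)\big)$ |
| Kullback–Leibler divergence at most $\delta$ at every horizon | Unbounded |
| Order-2 divergence at most $\delta$, checked only on the rounds in which leakage is counted, for a suitable $T=\Theta(W^2\log W)$ | $\Omega(W^2)$ and $O(W^2\log W)$ as $W\to\infty$ |

**Contributions.**

- **A leakage cap for all horizons (Sect. 3).** A sublinear Rényi divergence of any order above one limits leakage to a constant that is linear in $W$ (Theorem 3.1). Recovery beyond the cap is exponentially unlikely, even with a fixed shared key (Corollary 3.2). A finite audit certifies an initial segment of the rounds it covers (Theorem 3.3).
- **Matching senders (Sect. 4).** For a uniform reference, a counter matches the first term of the cap exactly, and a weak temporary bias matches the second up to a constant (Corollary 4.3).
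- **Limits of weaker audits (Sect. 5).** No cap holds under a Kullback–Leibler or total-variation tolerance, even with two states (Theorem 5.1). Under an order-2 tolerance checked only on the rounds used for leaking, binary senders achieve leakage quadratic in $W$ (Theorem 5.2).

Appendix A contains the proofs not given in the text.

## 2. Model

Logarithms are to base two, except for $\ln$.

### 2.1 Persistent Secret and Finite-State Sender

A secret $S\sim\mu$ is drawn once from a finite set, with $\mu(s)>0$ for every $s$. The reference sender emits i.i.d. messages with law $\beta$, independently of $S$. The alphabet $\mathcal Z$ is the support of $\beta$ and is finite, with at least two elements. Put
$$m:=1/\min_z\beta(z),$$
so that $m\ge2$, and $m=|\mathcal Z|$ when $\beta$ is uniform. A sender that leaves the support has infinite divergence from the reference, so we exclude it.

A *$W$-state sender* has a memory set $\mathcal X$ of size $W$. For each secret $s$ it specifies an initial law $\iota_s$ on $\mathcal X$ and a kernel $Q_s(z,x'\mid x)$. Given $S=s$, it draws $X_0\sim\iota_s$, and in round $t$ it draws $(Z_t,X_t)\sim Q_s(\cdot,\cdot\mid X_{t-1})$ and emits $Z_t$. The dependence on $s$ is arbitrary, and the memory is hidden from everyone else.

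The kernel does not depend on $t$. A round number, a clock or a readable conversation history therefore counts as memory. The model describes an agent that is restarted for each task and may pass $\log W$ bits to its successor. It gives no useful bound for an agent with a long context.

Fresh i.i.d. private inputs that are independent of $S$ can be absorbed into $Q_s$. If the audit also sees i.i.d. task states $R_t$, as in [1], we treat the pair $(R_t,Z_t)$ as the message and its authorised joint law as $\beta$. Our upper bounds then apply unchanged. Our constructions assume that the sender chooses the whole message.

### 2.2 What the Auditor Checks

Let $P_s^n$ be the law of $Z^n=(Z_1,\dots,Z_n)$ given $S=s$. The auditor knows the mixture $\bar P^n=\sum_s\mu(s)P_s^n$ and compares it with the product law $\beta^n$. For $1<\alpha<\infty$, write $\alpha'=\alpha/(\alpha-1)$. The Rényi divergence of order $\alpha$ is
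$$D_\alpha(P\,\|\,\beta^n)=\alpha'\log\big\|dP/d\beta^n\big\|_{L^\alpha(\beta^n)}.\tag{1}$$
It is at least the Kullback–Leibler (KL) divergence $D=D_1$ [2]. Put $\Delta_\alpha(n):=D_\alpha(\bar P^n\|\beta^n)$.

A sender *passes the order-$\alpha$ audit* if $\liminf_n\Delta_\alpha(n)/n=0$. It is *law-preserving* if $\bar P^n=\beta^n$ for every $n$, in which case it passes at every order. As in [1], these are conditions on the exact observable law. We do not claim that they can be verified from samples.

### 2.3 Leakage

The leakage after $T$ rounds is
$$I(S;Z^T)=\sum_s\mu(s)D(P_s^T\|\beta^T)-\Delta_1(T).\tag{2}$$
Without a memory limit, a law-preserving sender can bring this arbitrarily close to $H(S)$. It suffices to couple $\mu$ and $\beta^T$ through two interval partitions of $[0,1]$. At most one transcript per boundary between secrets is ambiguous, and the total probability of these transcripts tends to zero.

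## 3. Leakage Under a Rényi Audit

### 3.1 The Cap

Define
$$C_\alpha:=(W-1)\log m+10\,\alpha'W,\qquad p:=\frac{4\alpha'}{4\alpha'-1}.$$
The conjugate exponent of $p$ is $p'=4\alpha'$, and $1<p\le4/3$.

**Theorem 3.1 (Leakage of a finite-state sender).** *Let $1<\alpha<\infty$. If a $W$-state sender passes the order-$\alpha$ audit, then for every $T$,*
$$I(S;Z^T)\le\max_sD_p(P_s^T\|\beta^T)\le C_\alpha .$$
*If it is law-preserving, then $I(S;Z^T)\le(W-1)\log m+10W$.*

The hypothesis allows the divergence to be any constant, or even to grow without bound. Its size does not appear in the conclusion.

The proof starts from a pumping argument. A finite-state sender can repeat any behaviour that returns its memory to the same state. If such a loop increased the $L^\alpha$ norm of the likelihood ratio, repeating it would give a positive divergence rate, however unlikely the secret. So no loop increases this norm (Lemma A.1).

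The difficulty is that loops are hidden, nested and of unbounded length. Summing over their possible positions would introduce $\log T$. We instead compare the likelihood of being in a state with the likelihood of first reaching it, at the cost of an absolute constant (Lemma A.2). A first passage involves one state fewer, which permits an induction. A crude sum over states at each level would introduce $W\log W$. We avoid this by weighting each state by the number of distinct states visited before it, so that the sum is geometric (Lemma A.3).

### 3.2 Recovery and Keys

A fixed key is simply another part of the persistent secret. Write $H_\infty(B)=-\log\max_b\Pr[B=b]$.

**Corollary 3.2 (Recovery with a fixed key).** *Suppose that a $W$-state sender passes the order-$\alpha$ audit. Let an attribute $B$ and a key $\xi$ be independent functions of $S$. Then $I(B;Z^T,\xi)\le C_\alpha$ for every $T$, and every decoder $d$ satisfies*
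$$\Pr[d(Z^T,\xi)=B]\le2^{-(H_\infty(B)-C_\alpha)/(4\alpha')}.$$

*Proof.* Independence gives $I(B;Z^T,\xi)=I(B;Z^T\mid\xi)\le I(S;Z^T)$. Under $\mu\otimes\beta^T$, the decoder succeeds with probability at most $2^{-H_\infty(B)}$. By Theorem 3.1, the density of the true joint law with respect to this product has $L^p$ norm at most $2^{C_\alpha/p'}$. Hölder's inequality gives the claim. ∎

The key may be arbitrarily long. The keyed sender of [1] is outside this bound because it receives a fresh shared bit in every round. Reading such bits in order from a stored key would require a position counter.

### 3.3 Audits of Finite Length

Pumping a loop $K$ times requires only a finite transcript.

**Theorem 3.3 (Finite audit).** *For every $W$-state sender, every $1<\alpha<\infty$ and all integers $T,K\ge1$,*
$$I(S;Z^T)\le C_\alpha+\frac{4\alpha'W}{K}\Big[H(S)+\Delta_\alpha\big((K+1)T\big)+\log\big(mW(T+1)^2\big)\Big].$$

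Once $K$ exceeds the bracketed quantity, the law of $(K+1)T$ rounds certifies at most $C_\alpha+4\alpha'W$ bits of leakage in the first $T$. Sect. 5.2 shows that a bounded $K$ cannot give a bound linear in $W$.

## 4. Senders That Match the Cap

### 4.1 A Counter

**Proposition 4.1 (Counter).** *Some law-preserving $W$-state sender has $I(S;Z^T)=(W-1)H(\beta)$ for all $T\ge W-1$.*

*Proof.* Take $S=(S_1,\dots,S_{W-1})\sim\beta^{W-1}$ and start in state $1$. In state $i<W$, emit $S_i$ and move to $i+1$. In state $W$, emit fresh samples of $\beta$ forever. The transcript is i.i.d. and begins with $S$. ∎

For $W=2$ this is the encode-once strategy of [1].

### 4.2 A Bias with a Secret Time Scale

The second term of the cap is needed as soon as the audit has a positive tolerance. Fix $f:\mathcal Z\to\mathbb R$ with mean $0$ and variance $1$ under $\beta$, an order $1<\alpha\le2$, and large integers $q$ and $J$. The secret is uniform on $\{1,\dots,J\}$. For secret $j$, put
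$$\varepsilon_j=q^{-2j},\qquad b_j=\sqrt{\frac{\varepsilon_j}{2(\alpha-1)}}.\tag{3}$$
The sender starts in state $1$. In each state $i<W$ it emits a sample of $\beta(z)(1+b_jf(z))$ and then, independently, advances to $i+1$ with probability $\varepsilon_j$. State $W$ is honest and absorbing.

**Theorem 4.2 (Leakage through a time scale).** *For every $\beta$, $W\ge2$, $1<\alpha\le2$ and $\delta>0$, one can choose $q$ and $J$ so that $\Delta_\alpha(n)\le\delta$ for all $n$ and, for all sufficiently large $T$,*
$$I(S;Z^T)\ge\frac{W-1}{8(\alpha-1)}.$$

A weaker bias lasts longer, so all secrets move the transcript comparably far from the reference. Different secrets act on widely separated time scales. Their likelihood ratios therefore average to nearly one, and the auditor sees only this average (Appendix A.5).

**Corollary 4.3 (Tightness).** *Let $\beta$ be uniform on $m$ messages and let $W\ge2$. Consider the supremum of $I(S;Z^T)$ over secret distributions, horizons and $W$-state senders.*

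1. *Over law-preserving senders, it lies between $(W-1)\log m$ and $(W-1)\log m+10W$.*
2. *For $1<\alpha<\infty$ and $\delta>0$, over senders with $\sup_n\Delta_\alpha(n)\le\delta$, it is $\Theta\big(W(\log m+\alpha')\big)$ with absolute constants. The same holds over all senders that pass the order-$\alpha$ audit.*

*Proof.* Theorem 3.1 gives the upper bounds. The counter gives $(W-1)\log m$, which also suffices for part 2 when $\alpha>2$. When $\alpha\le2$, use the better of the counter and Theorem 4.2, noting that $1/(\alpha-1)\ge\alpha'/2$. ∎

## 5. Leakage Under Weaker Audits

### 5.1 KL and Total-Variation Tolerances

Information-theoretic steganography usually measures security by KL divergence [3]. The best advantage of a test on one transcript is the total-variation distance $\mathrm{TV}$. Neither measure gives a cap.

**Theorem 5.1 (Two states leak without bound).** *Fix any $\beta$.*

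1. *For every $\delta>0$ and $C>0$, some two-state sender has $\Delta_1(n)\le\delta$ for all $n$ and $I(S;Z^T)>C$ for some $T$.*
2. *There is an absolute constant $c>0$ such that, for $0<\delta\le1/50$ and every sufficiently large $T$, some two-state sender has $\mathrm{TV}(\bar P^n,\beta^n)\le\delta$ for all $n$ and*
$$I(S;Z^T)\ge c\,\frac{\log\log T}{\log(1/\delta)}.$$

Part 1 is Theorem 4.2 with $\alpha$ close to one. Part 2 follows by tracking the horizon in the same construction (Appendix A.5). Thus order one is the exact threshold: a sublinear divergence suffices at every higher order, while no positive tolerance suffices at order one.

### 5.2 An Audit of the Same Length

A sender that need only conform for a limited time can use random addresses in place of a counter.

**Theorem 5.2 (Quadratic leakage).** *Let $\beta$ be uniform on $\{0,1\}$, let $k=2^\ell$ with $\ell\ge1$, and put $T=(6\ell+1)k^2/4$. Some sender with at most $18k$ states satisfies*
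$$\Delta_2(T)\le 9/k^2,\qquad I(S;Z^T)\ge k^2/4-9/k^2 .$$

The secret is a uniform $k\times k$ bit matrix. The sender repeatedly announces three independent uniform positions and then the parity of the three entries. Storing a position would take $k^2$ states, but the sender never needs both coordinates between rounds. As it finishes announcing a row index, it draws a column index, reads the entry, and forgets the row. It then announces the column index.

The first $u$ such blocks leak at least $u-9/k^2$ bits, for every $u\le k^2/4$. Taking $u=\lfloor k^2/(4(K+1))\rfloor$ shows that, in general, an order-2 audit as in Theorem 3.3 needs $K=\Omega(W)$ to certify $O(W)$ bits.

The following standard bound shows that Theorem 5.2 is optimal at its horizon up to a factor $O(\log W)$.

**Proposition 5.3 (Parameter counting).** *Every $W$-state sender, audited or not, satisfies*
$$I(S;Z^T)\le(|\mathcal Z|W^2+W)\log\big(|\mathcal Z|W(T+1)+1\big)+\log e.$$

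## 6. Related Work

**Auditing agent communication.** The exact-law auditor, and the contrast between repeating a persistent attribute and encoding it once, come from Pandey et al. [1]. Their intervals concern senders with unrestricted memory and build on the coupling view of perfect steganography [4]. Their canonical interface limits leakage per round by rewriting messages. Our bound leaves messages untouched and limits the total over all rounds. Mukhopadhyay and Nair [5] study agent memory experimentally as a carrier of hidden content. Here memory is the resource that the sender needs to avoid repeating itself.

**Stateless steganography.** Dedić, Itkis, Reyzin and Russell [6] give a stateful stegosystem for general channels and a stateless one for high-entropy channels. Their lower bound counts channel samples. Bellare, Jaeger and Kane [7] remove state from algorithm-substitution attacks by leaking a secret bit at a randomised position. Theorem 5.2 combines that idea with the near-independence of random sparse parity checks [8], and implements it with a number of states proportional to the square root of the secret's length.

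**Finite-state information flow and weighted automata.** Mestel [9] proves a dichotomy between logarithmic and linear information flow for a given deterministic transducer. Our sender is probabilistic and unknown to the auditor. Chistikov, Kiefer, Murawski and Purser [10] show that boundedness of the likelihood ratio between two labelled Markov chains is undecidable, and their reduction also pumps a likelihood ratio by repetition. Theorem 3.1 bounds a low moment of that ratio, not its supremum. Its closest analogue in form is the theorem of Weber and Seidl [11] that a finite degree of ambiguity of a $W$-state automaton is at most $2^{O(W\log W)}$. That theorem counts paths, whereas our weights are real and may vary on arbitrarily long time scales. The compensator step in Lemma A.3 follows Garsia's argument [12].

**Hidden Markov models and unknown scales.** Proposition 5.3 is a crude form of the known redundancy bounds for hidden Markov models [13]. Fuh et al. [14] study Rényi divergence rates between such models. We bound what can accumulate when the rate against an i.i.d. law is zero. Gassiat and Keribin [15] show that the likelihood-ratio statistic for two hidden states against one diverges. Averaging over scales is a familiar source of iterated logarithms in adaptive testing [16], and uncertainty about transmission time is known to help covert communication [17]. Theorem 4.2 uses the averaging idea with geometric durations, which require no clock.

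## 7. Conclusion

Against an i.i.d. reference, an audit of the transcript law becomes a leakage guarantee once the sender's memory is limited. For a uniform reference and at least two states, the largest leakage under a Rényi audit of order $\alpha>1$ is $\Theta(W(\log m+\alpha'))$ bits over all horizons and secrets. A KL tolerance gives no such cap, and an order-2 audit that is too short permits leakage quadratic in $W$.

Three questions remain. We do not know whether the counter is exactly optimal among law-preserving senders for a uniform reference. We have not determined the right dependence on a highly non-uniform $\beta$. Finally, we have not determined how fast leakage can grow with $T$ under a KL tolerance.

## Appendix A. Proofs

Throughout, $\mathbb P$, $\mathbb E$ and norms refer to i.i.d. messages with law $\beta$, and $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. Bold $\mathbf P$ and $\mathbf E$ refer to the sender's memory chain given the secret.

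In A.1–A.4 we fix a secret $s$ and drop it from the notation. Define nonnegative matrices
$$A(z)_{xx'}=\frac{Q(z,x'\mid x)}{\beta(z)},\qquad A_{j,k}=A(Z_{j+1})\cdots A(Z_k),$$
with $A_{j,j}$ the identity. The memory chain has transition matrix $M=\mathbb EA(Z_1)$, and entrywise
$$A(z)\le mM.\tag{4}$$
The density of $P_s^t$ with respect to $\beta^t$ is the martingale $L_t=\iota A_{0,t}\mathbf 1$. Define the loop weights and the loop gain at a state $x$ by
$$g^x_{j,k}=(A_{j,k})_{xx},\qquad \Lambda_T(x)=\max_{\tau\le T}\|g^x_{0,\tau}\|_\alpha ,$$
where $\tau$ ranges over the finitely many stopping times bounded by $T$. Taking $\tau=0$ shows that $\Lambda_T(x)\ge1$.

### A.1 Pumping a loop

**Lemma A.1.** *If $n\ge t+KT$, then*
$$\mathbf P[X_t=x]\,\Lambda_T(x)^K\le 2^{\Delta_\alpha(n)}/\mu(s).$$

*Proof.* Let $\tau$ attain $\Lambda_T(x)$. Put $\sigma_0=t$, and obtain $\sigma_i-\sigma_{i-1}$ by applying the rule $\tau$ to the messages after time $\sigma_{i-1}$. Keeping only paths that are at $x$ at each time $\sigma_i$ gives
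$$L_{\sigma_K}\ge(\iota A_{0,t})_x\prod_{i=1}^Kg^x_{\sigma_{i-1},\sigma_i}.$$
The factors are independent. The first has mean $\mathbf P[X_t=x]$, and each of the others has $L^\alpha$ norm $\Lambda_T(x)$. Since $L^\alpha$ is a submartingale and $\sigma_K\le n$,
$$\|L_n\|_\alpha\ge\|L_{\sigma_K}\|_\alpha\ge\mathbf P[X_t=x]\,\Lambda_T(x)^K.$$
Finally $\mu(s)L_n\le d\bar P^n/d\beta^n$, whose $L^\alpha$ norm is $2^{\Delta_\alpha(n)/\alpha'}\le2^{\Delta_\alpha(n)}$. ∎

### A.2 Removing the loops at one state

**Lemma A.2.** *Suppose $\Lambda_T(x)\le\Lambda$. Let $\phi_0,\dots,\phi_T$ be nonnegative and adapted, with sum $\Phi$. Let $0=\Psi_{-1}\le\Psi_0\le\dots\le\Psi_T$ be adapted. Then*
$$\mathbb E\sum_{k=0}^T(\Psi_k-\Psi_{k-1})\sum_{j=0}^k\phi_j\,g^x_{j,k}\le2\sqrt2\,\Lambda\,\|\Phi\|_p\,\|\Psi_T\|_{p'}.$$

*Proof.* Fix $j$. For $u\ge0$, let $\tau_u$ be the first $k\in\{j,\dots,T\}$ with $\Psi_k>u$, or $T$ if there is none. If $k\ge j$ and $\Psi_{k-1}\le u<\Psi_k$, then $\tau_u=k$. Hence
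$$\sum_{k=j}^T(\Psi_k-\Psi_{k-1})g^x_{j,k}\le\int_0^\infty g^x_{j,\tau_u}\mathbf 1\{\Psi_T>u\}\,du.$$
Given $\mathcal F_j$, the variable $\tau_u-j$ is a stopping time for the later messages and is at most $T$. So $\mathbb E[(g^x_{j,\tau_u})^\alpha\mid\mathcal F_j]\le\Lambda^\alpha$.

Put $N_j=\mathbb E[\Psi_T^{2\alpha'}\mid\mathcal F_j]^{1/(2\alpha')}$. The conditional Hölder and Markov inequalities give, for $u>0$,
$$\mathbb E\big[g^x_{j,\tau_u}\mathbf 1\{\Psi_T>u\}\mid\mathcal F_j\big]\le\Lambda\,\mathbb P[\Psi_T>u\mid\mathcal F_j]^{1/\alpha'}\le\Lambda\min\{1,(N_j/u)^2\}.$$
The last expression integrates to $2\Lambda N_j$. Multiplying by $\phi_j$, summing over $j$ and taking expectations bounds the left side of the lemma by
$$2\Lambda\,\mathbb E\big[\Phi\max_jN_j\big]\le2\Lambda\|\Phi\|_p\,\big\|\max_jN_j\big\|_{p'}.$$
Doob's $L^2$ inequality for the martingale $N_j^{2\alpha'}$ gives $\mathbb E\max_jN_j^{p'}\le4\,\mathbb E\Psi_T^{p'}$. Since $4^{1/p'}\le\sqrt2$, the lemma follows. ∎

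### A.3 Induction on first passages

Fix $T$, a number $\Lambda\ge1$, and a set $U_0\subseteq\mathcal X$ such that $\Lambda_T(x)\le\Lambda$ for all $x\notin U_0$. Put $\kappa=5\Lambda m^{1/p'}$.

Give a path $x_0,\dots,x_k$ the random weight $\iota(x_0)\prod_{i=1}^kA(Z_i)_{x_{i-1}x_i}$. For $U\supseteq U_0$ and $y\notin U$, define:

- $F^U_k(y)$, the total weight of the paths of length $k$ that avoid $U$ and end at $y$;
- $\phi^U_k(y)$, the total weight of those among them that do not visit $y$ before time $k$;
- $\Phi^U(y)=\sum_{k=0}^T\phi^U_k(y)$.

Splitting a path at its first visit to $y$ gives
$$F^U_k(y)\le\sum_{j=0}^k\phi^U_j(y)\,g^y_{j,k}.\tag{5}$$

For the memory chain, let $\theta_y$ and $\theta_U$ be the hitting times of $y$ and $U$, with values in $\{0,1,\dots,\infty\}$. Let $V_y$ be the number of distinct states visited strictly before $\theta_y$, and put
$$w^U(y)=\mathbf E\big[\kappa^{V_y};\ \theta_y<\theta_U\big].$$

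**Lemma A.3.** *For all $U\supseteq U_0$ and $y\notin U$, we have $\|\Phi^U(y)\|_p\le w^U(y)$.*

*Proof.* We use downward induction on $|U|$. Let $U'=U\cup\{y\}$. If $U'=\mathcal X$, both sides equal $\iota(y)$. Otherwise assume the claim for $U'$.

**Compensator.** For $1\le k\le T$, write
$$\phi_k:=\phi^U_k(y)=\sum_{x\notin U'}F^{U'}_{k-1}(x)A(Z_k)_{xy},\qquad\hat\phi_k:=\mathbb E[\phi_k\mid\mathcal F_{k-1}].$$
Let $Y_k=\sum_{i=1}^k\phi_i$ and $\hat Y_k=\sum_{i=1}^k\hat\phi_i$, so that $\Phi^U(y)=\iota(y)+Y_T$. By Eq. (4), $Y_k\le m\hat Y_k$. Set
$$\mathcal E=p\,\mathbb E\sum_{k=1}^T\hat\phi_k\hat Y_k^{p-1}.$$
We use $a^p-b^p\le p(a-b)a^{p-1}$ for $a\ge b\ge0$, and the fact that $\hat Y_k$ is $\mathcal F_{k-1}$-measurable. These give
$$\mathbb E\hat Y_T^p\le\mathcal E,\qquad\mathbb EY_T^p\le p\,m^{p-1}\,\mathbb E\sum_{k=1}^T\phi_k\hat Y_k^{p-1}=m^{p-1}\mathcal E.\tag{6}$$

**Summation by parts.** Let $h(x)$ be the probability that the memory chain started at $x$ has $\theta_y<\theta_U$. Taking expectations over future messages replaces each future factor $A(Z_i)$ by $M$. Therefore
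$$\mathbb E\Big[\sum_{i=k+1}^T\hat\phi_i\,\Big|\,\mathcal F_k\Big]=\mathbb E\Big[\sum_{i=k+1}^T\phi_i\,\Big|\,\mathcal F_k\Big]\le\sum_{x\notin U'}h(x)F^{U'}_k(x).$$
Put $\Psi_{-1}=0$ and $\Psi_k=\hat Y_{\min(k+1,T)}^{p-1}$ for $0\le k\le T$. This sequence is adapted and nondecreasing, and $\hat Y_i^{p-1}=\sum_{k=0}^{i-1}(\Psi_k-\Psi_{k-1})$. Exchanging sums gives
$$\mathcal E\le p\sum_{x\notin U'}h(x)\,\mathbb E\sum_{k=0}^T(\Psi_k-\Psi_{k-1})F^{U'}_k(x).$$
Let $\Sigma=\sum_{x\notin U'}h(x)w^{U'}(x)$. Eq. (5), Lemma A.2 and the induction hypothesis now give
$$\mathcal E\le2\sqrt2\,p\,\Lambda\,\Sigma\,\|\Psi_T\|_{p'}.$$
Since $(p-1)p'=p$, Eq. (6) gives $\|\Psi_T\|_{p'}\le\mathcal E^{1/p'}$. Also $2\sqrt2\,p\le4$, and $\mathcal E$ is finite. Hence $\mathcal E^{1/p}\le4\Lambda\Sigma$, and Eq. (6) yields
$$\|Y_T\|_p\le4\Lambda m^{1/p'}\Sigma\le(\kappa-1)\Sigma.\tag{7}$$

**Geometric sum.** By the strong Markov property at $\theta_x$,
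$$h(x)w^{U'}(x)=\mathbf E\big[\kappa^{V_x};\ \theta_x<\theta_y<\theta_U\big].$$
On the event $\theta_y<\theta_U$, the states visited before $y$ all lie outside $U'$. In order of first visit, their values of $V_x$ are $0,1,\dots,V_y-1$. Thus
$$(\kappa-1)\Sigma=\mathbf E\big[\kappa^{V_y}-1;\ \theta_y<\theta_U\big]\le w^U(y)-\iota(y),$$
because $\mathbf P[\theta_y<\theta_U]\ge\iota(y)$. Together with Eq. (7) and the triangle inequality, this completes the induction. ∎

Let $L^\circ=\sum_{x\notin U_0}F^{U_0}_T(x)$ be the part of $L_T$ contributed by paths that avoid $U_0$. Apply Eq. (5) and Lemma A.2 with $\Psi_k=0$ for $k<T$ and $\Psi_T=(L^\circ)^{p-1}$, and then apply Lemma A.3. This gives
$$\|L^\circ\|_p\le2\sqrt2\,\Lambda\sum_{x\notin U_0}w^{U_0}(x)\le2\sqrt2\,\Lambda\sum_{i=0}^{W-1}\kappa^i\le4\Lambda\kappa^{W-1}.$$
Here we used that the visited states have distinct values of $V_x$, and that $\kappa\ge5$. Since $p'=4\alpha'$ and $4\log5<10$,
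$$p'\log\|L^\circ\|_p\le C_\alpha-2\alpha'+4\alpha'W\log\Lambda.\tag{8}$$

### A.4 The cap and the finite audit

*Proof of Theorem 3.1.* Let $U_0$ be the set of states that the memory chain never reaches, so that $L^\circ=L_T$. For $x\notin U_0$, choose $t$ with $\mathbf P[X_t=x]>0$. Apply Lemma A.1 with $K=\lfloor(n-t)/T\rfloor$, take $K$th roots, and let $n\to\infty$ along a sequence with $\Delta_\alpha(n)/n\to0$. This gives $\Lambda_T(x)\le1$.

Eq. (8) with $\Lambda=1$ now gives $D_p(P_s^T\|\beta^T)\le C_\alpha$. The bound on leakage follows from Eq. (2) and $D\le D_p$. For a law-preserving sender, let $\alpha\to\infty$. ∎

*Proof of Theorem 3.3.* Put $\eta_0=1/(mW(T+1)^2)$. Let $U_0$ consist of the states $x$ with $\mathbf P[X_t=x]<\eta_0$ for all $0\le t\le T$. By Lemma A.1, Eq. (8) applies with
$$\log\Lambda=\frac1K\Big[\log\frac1{\mu(s)}+\Delta_\alpha\big((K+1)T\big)+\log\frac1{\eta_0}\Big].$$
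A union bound gives $\eta:=\mathbf P[\theta_{U_0}\le T]\le1/(m(T+1))\le1/4$. Write $P_s^T=(1-\eta)P'+\eta P''$, where $P'$ has density $L^\circ/(1-\eta)$. Every law on $\mathcal Z^T$ has KL divergence at most $T\log m$ from $\beta^T$.

Let $\Gamma\ge0$ denote the right side of Eq. (8). Convexity of $D$ and the inequality $D\le D_p$ give
$$D(P_s^T\|\beta^T)\le\Gamma+p'(1-\eta)\log\frac1{1-\eta}+\eta T\log m\le\Gamma+3\alpha'\log\frac43+\frac{\log m}m.$$
The last two terms are at most $1.25\alpha'+0.54\le2\alpha'$. Average over $s$ and use Eq. (2). ∎

### A.5 The time-scale sender

*Proof of Theorem 4.2.* Let $q\ge m\alpha'$ be a multiple of $W-1$. Since $f^2\le m$, we have $|b_jf|\le1$, so the sender is well defined.

Given secret $j$, the number $\tau$ of biased rounds is a sum of $W-1$ independent geometric variables on $\{1,2,\dots\}$ with parameter $\varepsilon_j$. The likelihood ratio is
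$$L_{j,t}=\mathbf E\,\Pi_{\min(t,\tau)},\qquad\Pi_k=\prod_{i=1}^k\big(1+b_jf(Z_i)\big),$$
where $\mathbf E$ averages over $\tau$ only.

**One secret.** For $v\ge-1$ and $1\le\alpha\le2$,
$$(1+v)^\alpha\le1+\alpha v+(\alpha-1)v^2.$$
Indeed, the two sides agree at $\alpha=1$ and $\alpha=2$, and the left side is convex in $\alpha$. By Eq. (3), it follows that $\|\Pi_k\|_\alpha\le\rho^k$ with $\rho=1+\varepsilon_j/2$. One geometric summand $\tau_1$ satisfies, for integers $u\ge0$,
$$\mathbf E[\rho^{\tau_1};\tau_1>u]=\big((1-\varepsilon_j)\rho\big)^u\,\frac{2+\varepsilon_j}{1+\varepsilon_j}\le2e^{-\varepsilon_ju/2}.$$
Put $t_j=q^{2j+1}$ for $0\le j\le J$. If $\tau>t_j$, some summand exceeds $t_j/(W-1)$. Minkowski's inequality and a union bound therefore give
$$\|L_{j,t}\|_\alpha\le\mathbf E\rho^\tau\le2^{W-1},\qquad\mathbf E[\rho^\tau;\tau>t_j]\le W2^{W-1}e^{-q/(2W)}.\tag{9}$$

**The mixture.** For $t\ge t_J$, write
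$$L_{j,t}-1=(L_{j,t_{j-1}}-1)+d_j+(L_{j,t}-L_{j,t_j}),\qquad d_j=L_{j,t_j}-L_{j,t_{j-1}}.$$
Since $b_j^2t_{j-1}\le\alpha'/(2q)\le1/4$, the first term has $L^2$ norm, and hence $L^\alpha$ norm, at most
$$\big(e^{b_j^2t_{j-1}}-1\big)^{1/2}\le\sqrt{\alpha'/q}.$$
The last term has $L^\alpha$ norm at most $2\mathbf E[\rho^\tau;\tau>t_j]$.

The $d_j$ are martingale differences for the filtration $(\mathcal F_{t_j})_j$, and $\|d_j\|_\alpha\le2^W$. The inequality of von Bahr and Esseen [18] states that martingale differences satisfy $\mathbb E|\sum_jd_j|^\alpha\le2\sum_j\mathbb E|d_j|^\alpha$ for $1\le\alpha\le2$. So $\bar L_t=J^{-1}\sum_jL_{j,t}$ satisfies
$$\|\bar L_t-1\|_\alpha\le\zeta:=\sqrt{\alpha'/q}+W2^We^{-q/(2W)}+2^{W+1}J^{-1/\alpha'}.\tag{10}$$
Conditional Jensen extends this to $t<t_J$. Hence, for all $n$,
$$\Delta_1(n)\le\Delta_\alpha(n)\le1.5\,\alpha'\zeta,\qquad\mathrm{TV}(\bar P^n,\beta^n)\le\zeta.\tag{11}$$

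**Leakage.** Given $j$, the message $Z_t$ has law $\beta(1+u_tf)$ with $u_t=b_j\mathbf P[\tau\ge t]$. For $|v|\le1$ we have $(1+v)\ln(1+v)\ge v+3v^2/8$. So this marginal has KL divergence at least $0.54u_t^2$ bits from $\beta$. Divergence from a product law is at least the sum of the marginal divergences, and therefore
$$D(P_j^T\|\beta^T)\ge0.54\,b_j^2\sum_{t=1}^T\mathbf P[\tau\ge t]^2.\tag{12}$$
As $T\to\infty$, the sum tends to $\mathbf E\min(\tau,\tau')$, where $\tau'$ is an independent copy of $\tau$. The minimum of two sums is at least the sum of the termwise minima, so this limit is at least $(W-1)/(2\varepsilon_j)$. Eqs. (2), (3) and (11) give
$$\lim_{T\to\infty}I(S;Z^T)\ge0.135\,\frac{W-1}{\alpha-1}-1.5\,\alpha'\zeta.$$
Since $0.135>1/8$, and $\zeta\to0$ as $q,J\to\infty$, the theorem follows. ∎

*Proof of Theorem 5.1, part 2.* Take $W=2$, let $\alpha'=a\ge2$ be an integer, and set
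$$q=\lceil9ma/\delta^2\rceil,\qquad J=\lceil(24/\delta)^a\rceil.$$
Each term in Eq. (10) is at most $\delta/3$, so $\zeta\le\delta$.

For $T\ge t_J$, the sum in Eq. (12) is at least $(1-e^{-2q})/(2\varepsilon_j)$. Using $1/(\alpha-1)\ge a/2$, we obtain $D(P_j^T\|\beta^T)\ge a/16$. Thus
$$I(S;Z^T)\ge a/16-1.5a\delta\ge a/32.$$
For $a$ large enough in terms of $m$,
$$\log\log t_J=\log(2J+1)+\log\log q\le c_1a\log(1/\delta),$$
with an absolute constant $c_1$. Choose $a=\lfloor\log\log T/(c_1\log(1/\delta))\rfloor$. ∎

### A.6 The matrix sender and parameter counting

*Proof of Theorem 5.2.* Let $N=k^2$. A block consists of three pairs of independent uniform $\ell$-bit indices $(r_i,c_i)$, followed by the bit $S_{r_1c_1}\oplus S_{r_2c_2}\oplus S_{r_3c_3}$. Given $S$, blocks are independent, and $T$ rounds contain $N/4$ of them.

**Memory.** The sender stores $i\in\{1,2,3\}$, a running parity, and one of two strings:

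- the emitted proper prefix of $r_i$, which has $k-1$ possible values;
- the nonempty unsent suffix of $c_i$, which has $2k-2$ possible values.

In the round in which it draws and emits the last bit of $r_i$, it also draws $c_i$, updates the parity, and replaces the prefix by $c_i$. Two further states emit the final parity and restart. The total is $6(3k-3)+2\le18k$.

**Divergence.** The likelihood ratio of a block is $2$ if its parity is correct and $0$ otherwise. For matrices $s,s'$, put $\omega=N^{-1}\sum_{r,c}(-1)^{s_{rc}+s'_{rc}}$. They agree on the parity of a random block with probability $(1+\omega^3)/2$, so their block likelihood ratios have inner product $1+\omega^3$.

Let $\mathsf E$ average over independent uniform $s,s'$. Then $\gamma=\sqrt N\omega$ is a normalised sum of $N$ independent signs. By symmetry, the inequality $\cosh v\le1+v^2e^{|v|}/2$, and $|\omega|\le1$,
$$2^{\Delta_2(T)}=\mathsf E(1+\omega^3)^{N/4}\le\mathsf E\cosh(N\omega^3/4)\le1+\frac{\mathsf E[\gamma^6e^{\gamma^2/4}]}{32N}.$$
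The even moments of $\gamma$ are at most those of a standard Gaussian. Hence $\mathsf E[\gamma^6e^{\gamma^2/4}]\le15\cdot2^{7/2}<170$, and $\Delta_2(T)\le\log(1+6/N)\le9/N$.

**Leakage.** Given the secret, the first $u\le N/4$ blocks have KL divergence exactly $u$ from the reference. By data processing, their mixture has divergence at most $\Delta_2(T)$. Eq. (2) gives leakage at least $u-9/N$. Take $u=N/4$. ∎

*Proof of Proposition 5.3.* Put $n=|\mathcal Z|W(T+1)$. Let $\nu$ be the initial law or a row of $Q_s$, so that $\nu$ has at most $|\mathcal Z|W$ outcomes. Replace it by $\hat\nu(i)\propto\lceil n\nu(i)\rceil$. Then $\nu\le(1+1/(T+1))\hat\nu$.

A path probability has $T+1$ factors, so $P_s^T\le e\,\hat P_s^T$, where $\hat P_s^T$ is the transcript law of the rounded machine. There are at most $(n+1)^{|\mathcal Z|W^2+W}$ rounded machines. If $P^*$ is the uniform mixture of their transcript laws, then
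$$I(S;Z^T)\le\max_sD(P_s^T\|P^*)\le(|\mathcal Z|W^2+W)\log(n+1)+\log e.\qquad∎$$
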